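# Sharp Consistency and Convergence Rates for an Adversarial Bayesian Weak Supervision Method

Claude

*Autonomous unpublished manuscript*

## Abstract

In Programmatic Weak Supervision, a *label model* turns the votes of $W$ noisy *labeling functions* (LFs) into labels for $N$ datapoints. An [2025] introduced the Bayesian Balsubramani-Freund (BBF) label model and proved it consistent when the errors of its prior modes vanish faster than the reciprocals of the prior concentrations. Its rate of convergence was left open. We weaken the hypothesis and determine the rate. If every concentration is at least $tN$ and every mode has error at most $\epsilon$, then BBF's average total variation error is $O(\epsilon+\log t/t)$. No relation between $\epsilon$ and $t$ is needed, optimal weights need not exist, and the constant depends only on the numbers of LFs and classes. In KL divergence the rate is $O(\delta+\log^2t/t)$, where $\delta$ is a weighted Hellinger error of the modes. For two classes we prove that both bounds are optimal, including the logarithms and the growth of the constants with $W$. Finally, for centered priors with a common concentration $s$, we find the exact asymptotics of the KL error on every instance: it has order $\log s/s$, has order $s^{-2}$, or is exponentially small.

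## 1 Introduction

Programmatic Weak Supervision (PWS) replaces expert annotation with inexpensive rules called *labeling functions* (LFs) [Ratner et al., 2016]. These rules make mistakes, abstain and disagree, so a *label model* has to reconcile them. The adversarial model of Balsubramani and Freund [2015] (BF) does this by placing hard constraints on the LF accuracies. The Bayesian Balsubramani-Freund model (BBF) of An [2025] uses priors in place of constraints, so it can be run without labeled data.

Suppose there are $N$ datapoints, $K$ classes and $W$ LFs, and let $\eta$ be the true label probabilities. BBF has a Beta prior for each LF accuracy and a Dirichlet prior for the class frequencies. Each prior has a mode and a concentration. BBF's prediction $g^{bbf}$ lies in an exponential family $\mathcal G$, and its target is the best approximator $g^*$ of $\eta$ from that family.

An [2025] proves two guarantees. The first (Theorem 5.2 there) is that $g^{bbf}\to g^*$ if the hyperparameters diverge and each *product* of a concentration and a mode error tends to zero. This requires nearly exact knowledge of the accuracies, and it fails when the priors are updated on random labeled examples. The second (Theorem 5.3 there) bounds the KL error by an expression in BBF's own weights and accuracy errors. Neither quantity is controlled, and finding an a priori rate is stated as an open problem. Both results assume that $g^*$ has finite weights, which one perfect LF is enough to violate. To our knowledge these are the only convergence guarantees for BBF.

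In this paper, we prove the following. Here $tN$ is the smallest concentration, $\epsilon$ is the largest mode error, and $\delta$ is a concentration-weighted squared Hellinger error of the modes.

1. (Consistency) The average total variation error is $O(\epsilon+\log t/t)$, uniformly in $N$, the votes and $\eta$. So $t\to\infty$ and $\epsilon\to0$ suffice, at any relative speeds.
2. (Rates of Convergence) The average KL error is $O(\delta+\log^2t/t)$, again uniformly. This follows from an a priori oracle inequality.
3. (Exact Rates) For centered priors of equal concentration, every instance falls into one of three regimes. We give the leading constant in each.
4. (Optimality) For two classes, every term in the two uniform bounds is necessary. The best constant is $W^{(1/2+o(1))W}$ for the $\epsilon$ term and $W^{(1+o(1))W}$ for the terms in $t$.

## 2 Related Work

After An [2025], the closest work is that of An and Dasgupta [2024]. They analyze BF under log loss and bound its KL error linearly in the widths of its constraints. Their bound needs finite optimal weights and constraints that contain the true accuracies. BBF's modes, on the other hand, need not be attainable by any labeling, and its priors may have very different strengths.

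BBF is a penalized maximum entropy method. Dudík et al. [2007] compare such methods with an arbitrary member of the exponential family, for general convex penalties. Theorem 4.4(a) is an inequality of their kind, evaluated in closed form for BBF's penalty. Straszak and Vishnoi [2019] approximate maximum entropy distributions using weights of logarithmic size, by truncating the coefficients of a conic decomposition. Our Lemma C.2 is their truncation idea adapted to the present setting. They deduce total variation stability of order $\sqrt\epsilon$, up to logarithms, for exact and feasible constraints. Our bound is linear in $\epsilon$ and allows infeasible modes, but it uses a different condition number, which need not be polynomial.

Several other ideas come from optimization. Sign-compatible decompositions are a standard tool for proximity theorems [Cook et al., 1986]. Bounds that are uniform over diagonal weightings go back to work on scaled projections [Stewart, 1989]. The appearance of a maximum margin vector as regularization vanishes is known from Rosset et al. [2003]; see Ji and Telgarsky [2018] for partly separable data. Our lower bounds are built on the ill-conditioned matrices of Alon and Vu [1997], which Straszak and Vishnoi also use for a lower bound on weights.

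## 3 Preliminaries

We mostly keep the notation of An [2025]. There are datapoints $x_1,\dots,x_N$, $K\ge2$ classes and $W\ge1$ LFs. Put $D=W+K$. A *labeling* is an element $z=(z_{ij})$ of $\Delta_K^N$, and $\eta$ is the true one. For labelings $z,z'$, write

$$H(z)=-z^\top\log z,\qquad d(z,z')=\sum_{i=1}^N KL(z_i,z_i'),\qquad \mathrm{tv}(z,z')=\tfrac12\|z-z'\|_1 .$$

The vote of LF $w$ on $x_i$ is $y_{iw}\in\Delta_K\cup\{0\}$, where $0$ means abstention. LF $w$ votes on $N_w\ge1$ points. Votes are *hard* if they are one-hot or zero. Claims that a constant depends only on $W$ and $K$ refer to this usual case.

Let $B\in[0,1]^{D\times NK}$ be the matrix with

$$(Bz)_w=\sum_i y_{iw}^\top z_i\quad(w\in[W]),\qquad (Bz)_{W+j}=\sum_i z_{ij}\quad(j\in[K]).$$

Its column indexed by $(i,j)$ is $B_{ij}\in\mathbb R^D$. Set $N_r=N$ for $r>W$, and let $A$ be $B$ with row $r$ divided by $N_r$. Then $b^*=A\eta$ lists the true LF accuracies and class frequencies.

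### 3.1 The Best Approximator

Let $\mathcal G=\{g^{(\theta)}:\theta\in\mathbb R^D\}$, where $g^{(\theta)}_{ij}\propto\exp(\theta^\top B_{ij})$. (An's $r$th weight is our $N_r\theta_r$.) The function $d(\eta,\cdot)$ may have no minimizer on $\mathcal G$. We therefore define $g^*$ as the maximizer of $H$ on $\{z\in\Delta_K^N:Az=b^*\}$. The next fact is classical; see Della Pietra et al. [1997].

**Lemma 3.1.** *The labeling $g^*$ lies in the closure $\overline{\mathcal G}$, and every $g\in\mathcal G$ satisfies*

$$d(g^*,g)=d(\eta,g)-\inf_{g'\in\mathcal G}d(\eta,g').$$

*Hence $g^*$ is the minimizer whenever one exists, and $g^*=\eta$ whenever $\eta\in\overline{\mathcal G}$.*

Our bounds use one constant attached to the votes. Let $\mathcal C\subset\mathbb R^D$ consist of all differences $B_{ij}-B_{ik}$ and the standard basis vectors. Let $\chi\ge1$ be the largest absolute entry of $C^{-1}$, over all invertible $D\times D$ matrices $C$ with rows in $\mathcal C$. Define

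$$\kappa=D\chi .$$

This depends only on which vote patterns occur, and not on their multiplicities or on $\eta$. For hard votes, $C$ has entries in $\{0,\pm1\}$, so Cramer's rule and Hadamard's inequality give $\kappa\le D^{(D+1)/2}$.

### 3.2 Bayesian Balsubramani-Freund

BBF has Beta hyperparameters $\rho_{w1},\rho_{w2}\ge1$ and Dirichlet hyperparameters $\alpha_j\ge1$. Its *concentrations* and *modes* are

$$s_w=\rho_{w1}+\rho_{w2}-2,\quad m_w=\frac{\rho_{w1}-1}{s_w},\qquad s_0=\sum_j\alpha_j-K,\quad m_{W+j}=\frac{\alpha_j-1}{s_0}.$$

We assume the concentrations are positive, and we set $s_{W+j}=s_0$. The priors are *centered* if $m=b^*$.

For $b\in\mathbb R^D$, let $b^{[w]}=(b_w,1-b_w)$ for $w\in[W]$, and let $b^{[0]}=(b_{W+1},\dots,b_D)$. Up to an additive constant in the objective, Equation 5 of An [2025] defines

$$g^{bbf}=\arg\max_{z\in\Delta_K^N}\Big[H(z)-\sum_{w=0}^W s_w\,KL\big(m^{[w]},(Az)^{[w]}\big)\Big].\tag{1}$$

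With $h_w=\|\sqrt{m^{[w]}}-\sqrt{b^{*[w]}}\|_2$, we summarize the priors by

$$t=\frac1N\min_{0\le w\le W}s_w,\qquad \epsilon=\|m-b^*\|_\infty,\qquad \delta=\frac1N\sum_{w=0}^Ws_wh_w^2 .$$

An's consistency theorem requires $t\to\infty$ and $s_r|m_r-b_r^*|\to0$ for every $r$. On a fixed instance this forces $\epsilon=o(1/t)$ and $\delta\to0$.

## 4 Statistical Analysis of BBF

We first find an explicit equation for BBF's weights. From it we obtain consistency, rates and exact asymptotics, and we then show that the uniform rates cannot be improved. All proofs are in the Appendix.

### 4.1 The Weights of $g^{bbf}$

An [2025] shows that $g^{bbf}\in\mathcal G$. We need the weights themselves. Put $\sigma_r(b)=b_r(1-b_r)$ for $r\le W$ and $\sigma_r(b)=b_r$ for $r>W$.

**Lemma 4.1.** *Problem (1) has a unique solution, and $\gamma=Ag^{bbf}$ lies in $(0,1)^D$. Moreover $g^{bbf}=g^{(\theta^{bbf})}$ with*

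$$\theta^{bbf}_r=\frac{s_r(m_r-\gamma_r)}{N_r\,\sigma_r(\gamma)}.\tag{2}$$

*Equivalently, with $\Lambda=\mathrm{diag}\big(N_r^2\sigma_r(\gamma)/s_r\big)$ and $\zeta_r=N_r(m_r-b_r^*)$,*

$$B(g^{bbf}-g^*)+\Lambda\theta^{bbf}=\zeta .\tag{3}$$

The matrix $\Lambda$ depends on the solution, and its entries may differ by arbitrary factors. The next theorem uses only that $0\le\Lambda_{rr}\le N/t$.

### 4.2 Consistency

When the modes are infeasible, $\theta^{bbf}$ can be arbitrarily large, so we avoid using its size. We compare it with a reference vector $\theta'$, and we test (3) against a *bounded* vector that has the same signs as $\theta^{bbf}-\theta'$ on $\mathcal C$. This vector detects the whole total variation distance, and it makes the term $\Lambda(\theta^{bbf}-\theta')$ contribute with a favorable sign.

**Theorem 4.2.** *For all votes, all $\eta$ and all priors with $t\ge1$,*

$$\frac1N\,\mathrm{tv}(g^*,g^{bbf})\le D\kappa\,\epsilon+D\kappa^2\,\frac{1+\log t}{t}.$$

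*In particular, $g^{bbf}\to g^*$ whenever $t\to\infty$ and $\epsilon\to0$. If $g^*=g^{(\theta^*)}$, the last term may be replaced by $\kappa\|\theta^*\|_1/t$.*

On a fixed instance this also controls the KL error. Once $g^{bbf}\ge g^*/2$ entrywise, the inequality $\log x\le x-1$ gives $d(g^*,g^{bbf})\le2\,\mathrm{tv}(g^*,g^{bbf})$. If $g^*\in\mathcal G$, bounding KL by the chi-square divergence gives $d(g^*,g^{bbf})=O(\epsilon^2+t^{-2})$.

The theorem also covers fixed priors that are updated on data. Suppose the votes are hard. Draw $n$ independent examples, each a uniformly chosen $x_i$ with a label $j\sim\eta_i$. For each example, add one to $\alpha_j$. For each LF voting on $x_i$, add one to $\rho_{w1}$ if it is correct and to $\rho_{w2}$ otherwise.

**Corollary 4.3.** *From any initial hyperparameters that are at least $1$, almost surely $\mathrm{tv}(g^*,g^{bbf})=O(\sqrt{\log\log n/n})$.*

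An's hypothesis fails here as soon as some LF has $0<b_w^*<1$, because each update of that LF changes $s_w(m_w-b_w^*)$ by $1-b^*_w$ or $-b_w^*$.

### 4.3 Rates of Convergence

We next bound the KL error without reference to BBF's output. For $\theta\in\mathbb R^D$, define

$$R_w(\theta)=N_w|\theta_w|\quad(w\in[W]),\qquad R_0(\theta)=N\max_{j,k}|\theta_{W+j}-\theta_{W+k}| .$$

**Theorem 4.4.** *The following hold for all votes, all $\eta$ and all priors.*

*(a) For every $\theta'\in\mathbb R^D$,*

$$d(g^*,g^{bbf})\le d(g^*,g^{(\theta')})+\sum_{w=0}^W\Big(\sqrt{s_w}\,h_w+\frac{R_w(\theta')}{4\sqrt{s_w}}\Big)^2 .$$

*(b) If $t\ge1$, then*

$$\frac1N\,d(g^*,g^{bbf})\le2\delta+\frac{D\kappa^2\log^2t}{4t}+\frac Kt .$$

*(c) The cross entropy satisfies $-\eta^\top\log g^{bbf}\le H(g^{bbf})+N\delta$.*

Part (a) contains no condition number. If $\theta^*$ exists, taking $\theta'=\theta^*$ removes its first term. Duplicate LFs enlarge An's bound. Here, with centered priors, $k$ copies of an LF can share its weight, which divides its contribution by $k$. Part (c) restores, up to $N\delta$, the entropy guarantee of BF, whose absence An [2025] lists as a limitation of BBF.

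### 4.4 Exact Rates

Now fix the votes and $\eta$, take centered priors, and let all concentrations equal $s\to\infty$. This is the setting of the consistency experiments of An [2025].

Call row $r$ *degenerate* if $\sigma_r(b^*)=0$. Such a row is an LF that is always right, an LF that is always wrong, or a class that never occurs. It excludes certain labels by itself. The strength with which label $k$ is excluded at $x_i$ is

$$\psi_{ik}=\sum_{w\le W:\,b_w^*=0}\frac{y_{iwk}}{N_w}+\sum_{w\le W:\,b_w^*=1,\ y_{iw}\ne0}\frac{1-y_{iwk}}{N_w}+\frac{\mathbf 1(b^*_{W+k}=0)}{N}.$$

Let $T_i=\{k:\psi_{ik}=0\}$ and $S_i=\{k:g^*_{ik}>0\}$. Since $Ag^*=b^*$, we have $\sum_{i,k}\psi_{ik}g_{ik}^*=0$, so $S_i\subseteq T_i$.

Let $\bar B$ and $\bar\theta^{bbf}$ be $B$ and $\theta^{bbf}$ with the degenerate rows deleted. On the remaining rows, put

$$\Sigma=\mathrm{diag}\big(N_r^2\sigma_r(b^*)\big),\qquad F=\sum_i\mathrm{Cov}_{j\sim g_i^*}(\bar B_{ij}),$$

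and write $F^+$ for the pseudoinverse of $F$. Finally, let $\mu=\sum_i\sum_{k\notin S_i}g^{bbf}_{ik}$.

**Theorem 4.5.** *Exactly one of the following cases occurs.*

*(a) $S_i\ne T_i$ for some $i$. Let $v^\circ$ minimize $v^\top\Sigma v$ subject to, for all $i$ and all $j\in S_i$,*

$$v^\top(\bar B_{ij}-\bar B_{ik})=0\ \ (k\in S_i),\qquad v^\top(\bar B_{ij}-\bar B_{ik})\ge1\ \ (k\in T_i\setminus S_i).$$

*Then $\bar\theta^{bbf}/\log s\to v^\circ$ and*

$$d(g^*,g^{bbf})\sim\mu\sim v^{\circ\top}\Sigma v^\circ\,\frac{\log s}{s}.$$

*(b) $S_i=T_i$ for all $i$, and some $g_i^*$ is not uniform on $S_i$. Let $v^\circ$ minimize $v^\top\Sigma v$ subject to $v^\top(\bar B_{ij}-\bar B_{ik})=\log(g^*_{ij}/g^*_{ik})$ for all $i$ and all $j,k\in S_i$. Then $\bar\theta^{bbf}\to v^\circ$ and*

$$d(g^*,g^{bbf})\sim\frac{v^{\circ\top}\Sigma F^+\Sigma v^\circ}{2s^2}.$$

*(c) $S_i=T_i$ and $g_i^*$ is uniform on $S_i$, for all $i$. Then*

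$$d(g^*,g^{bbf})\sim\sum_i\sum_{k\notin S_i}\frac{e^{-s\psi_{ik}}}{|S_i|},$$

*unless the sum is empty, in which case $g^{bbf}=g^*$ for every $s$.*

*The programs in (a) and (b) are feasible, and the leading constants are positive.*

If $g^*\in\mathcal G$ is not the uniform labeling, case (b) applies. An's bound is then at least $|\theta^{bbf\top}B(g^{bbf}-g^*)|$, which has order $1/s$ by (3). The true error has order $1/s^2$.

### 4.5 Optimality

Fix $K=2$ and $W\ge3$. Let $E_{\rm tv}(t,\epsilon)$ be the supremum of $\mathrm{tv}(g^*,g^{bbf})/N$ over all $N$, all hard votes, all $\eta$, and all priors with $\min_ws_w\ge tN$ and $\|m-b^*\|_\infty\le\epsilon$. Let $E_{KL}(t,\delta)$ be the corresponding supremum of $d(g^*,g^{bbf})/N$, with the last condition replaced by $\sum_ws_wh_w^2\le\delta N$.

**Theorem 4.6.** *There are positive constants $\underline\kappa_W$ and $\overline\kappa_W$, both of size $W^{(1/2+o(1))W}$, and thresholds $t_W,\epsilon_W>0$, such that for all $t\ge t_W$, $0\le\epsilon\le\epsilon_W$ and $\delta\ge0$,*

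$$\underline\kappa_W\,\epsilon+\underline\kappa_W^2\frac{\log t}{t}\ \le\ E_{\rm tv}(t,\epsilon)\ \le\ \overline\kappa_W\,\epsilon+\overline\kappa_W^2\frac{\log t}{t},$$

$$\frac\delta2+\underline\kappa_W^2\frac{\log^2t}{t}\ \le\ E_{KL}(t,\delta)\ \le\ 2\delta+\overline\kappa_W^2\frac{\log^2t}{t}.$$

*The lower bound $\underline\kappa_W\epsilon$ holds for every label model that sees only the votes and the hyperparameters.*

Both suprema are monotone in their arguments. So $E_{\rm tv}\to0$ if and only if $t\to\infty$ and $\epsilon\to0$, while $E_{KL}\to0$ if and only if $t\to\infty$ and $\delta\to0$. Overconfident priors are thus harmless in total variation but not in worst-case log loss. Also, the worst-case KL rate $\log^2t/t$ is slower than every fixed-instance rate in Theorem 4.5. The extra logarithm comes from a small group of points that inherits a large weight.

## 5 Examples

All three cases of Theorem 4.5 occur on very small two-class instances.

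- Take two points and one LF that votes for a different class on each. If it is correct on each with probability $b\notin\{0,\frac12,1\}$, then $d(g^*,g^{bbf})\sim4b(1-b)\log^2\!\big(\tfrac b{1-b}\big)/s^2$.
- In the same instance with $b=1$, we get $d(g^*,g^{bbf})\sim2e^{-s/2}$.
- Take two LFs and four points, one for each pair of votes. Suppose the LFs are correct when they agree, and the label is uniform when they disagree. Then $d(g^*,g^{bbf})\sim\frac32\log s/s$.

In the last example both accuracies are $3/4$. The slow rate arises because the two accuracies together exclude labels that neither excludes alone.

## 6 Limitations

Like An [2025], we study the mode (1) of the modified posterior, and we make no claim about the full posterior. Convergence needs modes that approach $b^*$, so it does not explain the good empirical performance of small fixed hyperparameters. The constant $\kappa$ can be very large. Theorem 4.6 shows that this is unavoidable in the worst case, and Theorem 4.4(a) is the more useful bound when moderate weights fit well. The lower bounds are proved for two classes, and the exact constants for centered priors of equal concentration. We report no experiments.

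## A Appendix Overview

- Section B proves Lemmas 4.1 and 3.1.
- Section C proves the consistency results (Theorem 4.2 and Corollary 4.3).
- Section D proves the KL bounds (Theorem 4.4).
- Section E derives the exact rates (Theorem 4.5).
- Section F proves optimality (Theorem 4.6).

Throughout, $g=g^{bbf}$ and $\gamma=Ag$. We use two facts about labelings $z,z'$:

$$(z-z')^\top\log g^{(\theta)}=\theta^\top B(z-z'),\qquad |(B(z-z'))_r|\le\mathrm{tv}(z,z').\tag{4}$$

Both use that each $z_i-z_i'$ sums to zero. The second also uses that the entries of $B$ lie in $[0,1]$.

## B The Form of the Solution (Lemmas 4.1 and 3.1)

*Proof of Lemma 4.1.* Let $\Psi$ be the penalty in (1). It is convex, nonnegative and lower semicontinuous, and it is finite at the uniform labeling $z^0$. Since $H$ is continuous and strictly concave, the maximizer $g$ exists and is unique.

Suppose $g$ had a zero entry. For small $\tau>0$, moving to $(1-\tau)g+\tau z^0$ raises $H$ by at least a constant times $\tau\log(1/\tau)$, and raises $\Psi$ by at most $\tau\Psi(z^0)$. This contradicts optimality. So $g>0$, and therefore $\gamma\in(0,1)^D$.

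The first order conditions say that, up to a term depending only on $i$,

$$\log g_{ij}=\sum_{w=1}^W\frac{s_w}{N_w}\Big(\frac{m_w}{\gamma_w}-\frac{1-m_w}{1-\gamma_w}\Big)y_{iwj}+\frac{s_0}{N}\Big(\frac{m_{W+j}}{\gamma_{W+j}}-1\Big).$$

This is (2). It gives $(\Lambda\theta^{bbf})_r=N_r(m_r-\gamma_r)$. Adding $(B(g-g^*))_r=N_r(\gamma_r-b_r^*)$ gives (3). ∎

*Proof of Lemma 3.1.* Let $g^s\in\mathcal G$ solve (1) for centered priors with all concentrations equal to $s$. The penalty vanishes at $g^*$, so

$$H(g^s)-s\sum_wKL\big(b^{*[w]},(Ag^s)^{[w]}\big)\ge H(g^*).$$

Since $H$ is bounded, every limit point $z$ of $g^s$ as $s\to\infty$ has $Az=b^*$ and $H(z)\ge H(g^*)$. Hence $g^s\to g^*$, and so $\inf_{\mathcal G}d(g^*,\cdot)=0$.

By (4), $d(\eta,g')-d(g^*,g')=H(g^*)-H(\eta)$ for every $g'\in\mathcal G$. Taking infima shows that this constant equals $\inf_{\mathcal G}d(\eta,\cdot)$, which proves the identity. By Pinsker's inequality, every minimizing sequence for $d(\eta,\cdot)$ in $\mathcal G$ then converges to $g^*$. This gives the last two claims. ∎

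## C Consistency of BBF (Theorem 4.2)

The proof rests on one decomposition. Capping its coefficients gives a good reference point. Replacing its coefficients by $1$ gives the test vector.

### C.1 A Sign-Compatible Decomposition

**Lemma C.1.** *Every $\theta\in\mathbb R^D$ is a sum $\sum_l\beta_lv_l$ of at most $D$ terms, with $\beta_l>0$ and $\|v_l\|_\infty\le\chi$, such that the following holds. For every $c\in\mathcal C$ and every $l$, either $c^\top v_l=0$, or else $|c^\top v_l|\ge1$ and $(c^\top v_l)(c^\top\theta)>0$.*

*Proof.* Consider the cone of vectors $v$ that satisfy, for each $c\in\mathcal C$, the condition $c^\top v=0$ if $c^\top\theta=0$, and $(c^\top v)(c^\top\theta)\ge0$ otherwise. This polyhedral cone contains $\theta$. It is pointed, because $\mathcal C$ contains a basis. By the theorems of Minkowski and Carathéodory, $\theta$ is a positive combination of at most $D$ extreme rays $v_l$.

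Scale each $v_l$ so that the smallest nonzero value of $|c^\top v_l|$ on $\mathcal C$ is $1$, attained at $c_l$. Being extreme, $v_l$ is orthogonal to $D-1$ linearly independent members of $\mathcal C$. These and $c_l$ are the rows of an invertible matrix, and $\pm v_l$ is a column of its inverse. So $\|v_l\|_\infty\le\chi$. ∎

### C.2 The Reference Point

**Lemma C.2.** *For every $L\ge0$ there is $\theta'$ with $\|\theta'\|_\infty\le\kappa L$ such that $d(g^*,g^{(\theta')})$ and $\mathrm{tv}(g^*,g^{(\theta')})$ are both at most $NKe^{-L}$.*

*Proof.* Decompose an arbitrary $\theta$ by Lemma C.1 and set $\theta'=\sum_l\min(\beta_l,L)\,v_l$. Then $\|\theta'\|_\infty\le\kappa L$. If $c\in\mathcal C$ has $c^\top\theta\ge0$, then each $c^\top v_l$ is $0$ or at least $1$. Therefore

$$\min(c^\top\theta,L)\le c^\top\theta'\le c^\top\theta .$$

Fix $i$, and let $j$ maximize $\theta^\top B_{ij}$. Put $p_k=\exp(-\theta^\top(B_{ij}-B_{ik}))$, and define $p_k'$ in the same way from $\theta'$. The last display gives $p_k\le p_k'\le p_k+e^{-L}$. Since $\sum_kp_k\ge1$, we get $\sum_kp_k'\le(1+Ke^{-L})\sum_kp_k$. Thus $g^{(\theta)}\le(1+Ke^{-L})\,g^{(\theta')}$ entrywise.

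Apply this to a sequence in $\mathcal G$ that converges to $g^*$, and take a limit point $\theta'$ of the truncated weights. Then $g^*\le(1+Ke^{-L})\,g^{(\theta')}$ entrywise, which implies both bounds. ∎

### C.3 The Test Vector

**Lemma C.3.** *For all $\theta,\theta'\in\mathbb R^D$ there is $u$ with $\|u\|_\infty\le\kappa$ such that $u_r(\theta_r-\theta_r')\ge0$ for every $r$, and*

$$\mathrm{tv}(g^{(\theta)},g^{(\theta')})\le u^\top B(g^{(\theta)}-g^{(\theta')}).$$

*Proof.* Decompose $\theta-\theta'$ by Lemma C.1 and set $u=\sum_lv_l$, so that $\|u\|_\infty\le\kappa$. If $c\in\mathcal C$ and $c^\top(\theta-\theta')\ne0$, then $c^\top u$ has the same sign and has absolute value at least $1$. Taking $c$ to be a basis vector gives the coordinate inequalities.

Fix $i$ and write $p=g_i^{(\theta)}$, $q=g_i^{(\theta')}$. The number $p_jq_k-p_kq_j$ has the sign of $(\theta-\theta')^\top(B_{ij}-B_{ik})$. Also $p_j-q_j=\sum_k(p_jq_k-p_kq_j)$. Hence

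$$\begin{aligned}\sum_ju^\top B_{ij}(p_j-q_j)&=\sum_{j<k}u^\top(B_{ij}-B_{ik})\,(p_jq_k-p_kq_j)\\&\ge\sum_{j<k}|p_jq_k-p_kq_j|\ \ge\ \tfrac12\|p-q\|_1 .\end{aligned}$$

Summing over $i$ finishes the proof. ∎

### C.4 Formal Proof of Consistency

*Proof of Theorem 4.2.* Take any $\theta'$ and put $g'=g^{(\theta')}$. Equation (3) can be written as

$$B(g-g')+\Lambda(\theta^{bbf}-\theta')=\zeta+B(g^*-g')-\Lambda\theta' .$$

Let $u$ be given by Lemma C.3 for $\theta^{bbf}$ and $\theta'$, and take the inner product of both sides with $u$. The left side becomes at least $\mathrm{tv}(g,g')$, because $\Lambda$ is diagonal and nonnegative. On the right side we use $\|\zeta\|_1\le DN\epsilon$, the second part of (4), and $\Lambda_{rr}\le N/t$. This gives

$$\mathrm{tv}(g,g')\le\kappa\Big(DN\epsilon+D\,\mathrm{tv}(g^*,g')+\frac Nt\|\theta'\|_1\Big).$$

By the triangle inequality,

$$\frac{\mathrm{tv}(g^*,g)}N\le D\kappa\epsilon+\frac{\kappa\|\theta'\|_1}{t}+(1+D\kappa)\frac{\mathrm{tv}(g^*,g')}N .$$

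If $\theta^*$ exists, choosing $\theta'=\theta^*$ proves the last claim of the theorem. In general, choose $\theta'$ from Lemma C.2 with $L=\log t$. The last two terms are then at most $D\kappa^2\log t/t$ and $(1+D\kappa)K/t$. Since $K\le D-1\le\kappa-1$, we have $(1+D\kappa)K\le D\kappa^2$. ∎

*Proof of Corollary 4.3.* Almost surely every concentration grows linearly in $n$, because each $N_w\ge1$. The increments of $s_r(m_r-b_r^*)$ are independent, identically distributed and bounded, with mean zero. The law of the iterated logarithm gives $\epsilon=O(\sqrt{\log\log n/n})$ almost surely. Now apply Theorem 4.2. ∎

## D The KL Bounds (Theorem 4.4)

*Proof.* Put $g'=g^{(\theta')}$. By (4),

$$d(g^*,g)-d(g^*,g')+d(g,g')=(g-g^*)^\top(\log g-\log g')=(\theta^{bbf}-\theta')^\top B(g-g^*).\tag{5}$$

We bound the right side one prior at a time. Fix $w\in\{0,\dots,W\}$. For this computation, write $m,b,\gamma$ for the distributions $m^{[w]},b^{*[w]},\gamma^{[w]}$. Let $q_j=\sqrt{m_jb_j}$ and $\tau=\|q-\gamma\|_1$, and note that $h_w^2=2-2\sum_jq_j$.

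By (2), the rows belonging to prior $w$ contribute to $\theta^{bbf\top}B(g-g^*)$ the amount

$$s_w\sum_j\frac{m_j}{\gamma_j}(\gamma_j-b_j)=s_w\Big(1-\sum_j\frac{q_j^2}{\gamma_j}\Big)=s_w\Big(h_w^2-\sum_j\frac{(q_j-\gamma_j)^2}{\gamma_j}\Big)\le s_w(h_w^2-\tau^2).\tag{6}$$

The inequality is Cauchy-Schwarz. The same rows contribute at most $\frac12R_w\|\gamma-b\|_1$ to $-\theta'^\top B(g-g^*)$, where $R_w=R_w(\theta')$. By Cauchy-Schwarz again,

$$\|q-b\|_1=\sum_j\sqrt{b_j}\,\big|\sqrt{m_j}-\sqrt{b_j}\big|\le h_w,$$

so $\|\gamma-b\|_1\le\tau+h_w$. The total contribution of prior $w$ to (5) is therefore at most

$$s_wh_w^2+\frac{R_wh_w}2+\Big(\frac{R_w\tau}2-s_w\tau^2\Big)\le s_wh_w^2+\frac{R_wh_w}2+\frac{R_w^2}{16s_w}=\Big(\sqrt{s_w}\,h_w+\frac{R_w}{4\sqrt{s_w}}\Big)^2 .$$

Summing over $w$ and dropping $d(g,g')\ge0$ proves (a).

For (b), take $\theta'$ from Lemma C.2 with $L=\log t$. Then $d(g^*,g')\le NK/t$ and

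$$\sum_wR_w^2\le(W+4)N^2\kappa^2L^2\le2DN^2\kappa^2L^2 .$$

Insert these into (a), using $(x+y)^2\le2x^2+2y^2$ and $s_w\ge tN$.

For (c), use (4), the equality $B\eta=Bg^*$, and (6):

$$-\eta^\top\log g-H(g)=\theta^{bbf\top}B(g-g^*)\le\sum_ws_wh_w^2=N\delta .\qquad∎$$

## E The Exact Rates (Theorem 4.5)

In this section, implied constants may depend on the fixed instance. Write $\phi=\bar\theta^{bbf}$ and $\xi=g-g^*$.

### E.1 Removing the Degenerate Rows

Theorem 4.2 gives $\xi=O(\log s/s)$. On the nondegenerate rows, (3) reads

$$\Sigma_s\phi=-s\bar B\xi,\qquad\text{where }\ \Sigma_s=\mathrm{diag}\big(N_r^2\sigma_r(\gamma)\big)\to\Sigma\succ0 .\tag{7}$$

Hence $\phi=O(\log s)$.

By (2), an always wrong LF has weight $-s/(N_w(1-\gamma_w))$, an always right LF has weight $s/(N_w\gamma_w)$, and an absent class has weight $-s/N$. After dropping factors that depend only on $i$, we obtain

$$g_{ik}\propto\exp\big(\phi^\top\bar B_{ik}-s\tilde\psi_{ik}\big),\qquad \psi_{ik}\le\tilde\psi_{ik}\le\psi_{ik}\big(1+O(\|\xi\|)\big).\tag{8}$$

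Comparing with a label in $S_i$ shows that $g_{ik}$ is exponentially small in $s$ for every $k\notin T_i$.

Let $\hat g_i$ be $g_i$ conditioned on $S_i$. Then $\|\hat g-g\|_1=2\mu$, and

$$d(g^*,g)=d(g^*,\hat g)-\sum_i\log\sum_{j\in S_i}g_{ij}=d(g^*,\hat g)+(1+o(1))\mu .\tag{9}$$

The labelings $\hat g$ and $g^*$ have the same support, and $\mu\le\|\xi\|_1$. So the chi-square bound gives $d(g^*,\hat g)=O(\|\xi\|^2)$.

### E.2 Case (a)

The pair $(\phi/\log s,\ s\xi/\log s)$ is bounded. Let $(u,\bar\xi)$ be its limit along any sequence $s\to\infty$ on which it converges. By (7), $\Sigma u=-\bar B\bar\xi$. Each $\bar\xi_i$ sums to zero, is nonnegative outside $S_i$, and vanishes outside $T_i$.

Choose $j_i\in S_i$ and put $G_{ik}(v)=v^\top(\bar B_{ij_i}-\bar B_{ik})$. By (8), along the sequence,

$$g_{ik}=s^{-G_{ik}(u)+o(1)}\qquad(k\in T_i).$$

For $k\in S_i$, the left side has a positive limit, so $G_{ik}(u)=0$. For $k\in T_i\setminus S_i$, the left side is $O(\log s/s)$, so $G_{ik}(u)\ge1$. If this inequality is strict, then $\bar\xi_{ik}=0$. In particular, $u$ is feasible for the program in (a).

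For any feasible $v$, we have

$$v^\top\Sigma u=-v^\top\bar B\bar\xi=\sum_i\sum_{k\in T_i\setminus S_i}G_{ik}(v)\,\bar\xi_{ik}\ \ge\ \sum_i\sum_{k\notin S_i}\bar\xi_{ik},$$

with equality when $v=u$. Thus $(v-u)^\top\Sigma u\ge0$ for all feasible $v$. So $u$ is the unique minimizer $v^\circ$, and $s\mu/\log s\to v^{\circ\top}\Sigma v^\circ$ along the sequence.

These limits do not depend on the sequence, so they hold as $s\to\infty$. The constant is positive because $0$ is infeasible. Finally, (9) gives $d(g^*,g)\sim\mu$, since $\|\xi\|^2=o(\log s/s)$. ∎

### E.3 Cases (b) and (c)

Now $S_i=T_i$ for all $i$, so $\mu$ is exponentially small or zero. Let

$$\mathcal L=\mathrm{span}\{\bar B_{ij}-\bar B_{ik}:i\in[N],\ j,k\in S_i\}.$$

This is the range of $F$, so $F$ is positive definite on $\mathcal L$. Also $\bar B(\hat g-g^*)\in\mathcal L$.

By (8), for $j,k\in S_i$,

$$\phi^\top(\bar B_{ij}-\bar B_{ik})=\log(g_{ij}/g_{ik})\to\log(g^*_{ij}/g^*_{ik}).\tag{10}$$

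The range of a linear map is closed, so the linear system in (b) has a solution. In both cases, let $v^\circ$ be the solution minimizing $v^\top\Sigma v$. The solution set is $v^\circ+\mathcal L^\perp$, so optimality means $\Sigma v^\circ\in\mathcal L$. We have $v^\circ\ne0$ in case (b) and $v^\circ=0$ in case (c).

Write $\phi=v^\circ+a+a'$ with $a\in\mathcal L$ and $a'\in\mathcal L^\perp$. By (10), $a\to0$. On $S_i$ we have $\hat g_{ij}\propto g_{ij}^*\exp(a^\top\bar B_{ij})$, so Taylor expansion gives

$$\bar B(\hat g-g^*)=Fa+O(\|a\|^2),\qquad d(g^*,\hat g)=\tfrac12a^\top Fa+O(\|a\|^3).\tag{11}$$

Equation (7) becomes

$$\Sigma_s\phi/s+\bar B(\hat g-g^*)=O(\mu).\tag{12}$$

Take the inner product of (12) with $sa'$. Since $a'$ is orthogonal to both $\bar B(\hat g-g^*)$ and $\Sigma v^\circ$,

$$a'^\top\Sigma_sa'=-a'^\top(\Sigma_s-\Sigma)v^\circ-a'^\top\Sigma_sa+O(s\mu\|a'\|).$$

It follows that

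$$\|a'\|=O\big(\|(\Sigma_s-\Sigma)v^\circ\|+\|a\|+s\mu\big).\tag{13}$$

So $\phi\to v^\circ$. Combining (11) and (12) with the positivity of $F$ on $\mathcal L$ also gives

$$\|a\|=O(\|\phi\|/s+\mu).\tag{14}$$

In case (b), (14) shows that $a=O(1/s)$. Then (11) and (12) give $sa\to-F^+\Sigma v^\circ$, and the claimed asymptotics follow from (9) and (11). The constant is positive because $\Sigma v^\circ$ is a nonzero element of $\mathcal L$.

In case (c), (13) gives $\|\phi\|=O(\|a\|+s\mu)$, so (14) gives $a=O(\mu)$. Hence $\xi=O(\mu)$, and $d(g^*,g)=(1+o(1))\mu$ by (9). Since $\phi\to0$ and $s\|\xi\|\to0$, equation (8) yields $g_{ik}\sim e^{-s\psi_{ik}}/|S_i|$ for each $k\notin S_i$. Summing gives the claim. If there is no such pair $(i,k)$, then $g^*$ is the uniform labeling. It maximizes $H$ and has zero penalty in (1), so $g=g^*$. ∎

## F Optimality (Theorem 4.6)

For $t\ge e$, the upper bounds follow from Theorems 4.2 and 4.4(b) with $\overline\kappa_W=D^{(D+3)/2}$. (Their proofs use $t$ only as a lower bound on $\min_ws_w/N$.) We prove one lower bound for each of the four terms.

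### F.1 The Building Blocks

Alon and Vu [1997] prove that the largest absolute entry of the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$ is $n^{(1/2+o(1))n}$. Given such a matrix $C$ of order $n-1$, the matrix

$$\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top-2C\end{pmatrix}$$

has entries $\pm1$. By the Schur complement formula, its inverse has lower right block $-\frac12C^{-1}$. Let $\nu_n$ be the largest absolute entry of the inverse of any invertible $\pm1$ matrix of order $n$. Together with Hadamard's inequality, this shows $\nu_n=n^{(1/2+o(1))n}$.

For each $n\ge2$, fix a matrix $M$ attaining $\nu_n$, with rows and columns permuted so that $|(M^{-1})_{11}|=\nu_n$. Write $M_k$ for its $k$th row and $v$ for the first column of $M^{-1}$.

Name the two classes $\pm1$, and code the votes on a point by $\pi\in\{0,\pm1\}^W$. A *pair* $(\pi,p)$ consists of two points. One has votes $\pi$ and probability $p$ of class $+1$. The other has votes $-\pi$ and probability $1-p$ of class $+1$.

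All our instances are unions of pairs, with class mode $(\frac12,\frac12)$, which equals the true class frequencies. Exchanging the points of every pair while flipping the labels preserves the objective (1). By uniqueness, $g$ has this symmetry. Its class frequencies are thus $\frac12$, and its class weights vanish by (2). So the log-odds of $g$ on votes $\pi$ are $\sum_{w\le W}\theta_w\pi_w$, where $\theta=\theta^{bbf}$.

### F.2 The Term $\epsilon$

Let $n=W$ and $\epsilon\le\epsilon_W:=1/(4n\nu_n)$. For either choice of sign, take the $n$ pairs $(M_k,p_k^\pm)$ with

$$p_k^\pm=\tfrac12\pm n\epsilon\,(M^{-1})_{1k}\in[\tfrac14,\tfrac34].$$

Call the resulting labeling $\eta^\pm$. Since $M$ is invertible, $\eta^\pm\in\mathcal G$, so $g^*=\eta^\pm$. The accuracy of LF $w$ is

$$\tfrac12+\frac1n\sum_kM_{kw}\big(p_k^\pm-\tfrac12\big)=\tfrac12\pm\epsilon\,\mathbf 1(w=1).$$

Priors with all modes equal to $\frac12$ are therefore admissible for both signs. The first pair alone gives $\mathrm{tv}(\eta^+,\eta^-)\ge4n\epsilon\nu_n=2N\epsilon\nu_n$. A label model receives the same input in both cases, so its average error is at least $\nu_n\epsilon$ in one of them (in expectation, if it is randomized). In particular,

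$$E_{\rm tv}(t,\epsilon)\ge\nu_W\,\epsilon .$$

### F.3 The Term $\log t/t$

Let $n=W$. Take the pairs $(M_1,1)$ and $(M_k,\frac12)$ for $2\le k\le n$, with centered priors of concentration $s=tN$. LF weights $Lv$ with $L\to\infty$ show that $\eta\in\overline{\mathcal G}$, so $g^*=\eta$.

Every accuracy is $\frac12\pm\frac1{2n}$. Hence no row is degenerate, and for $w\le W$,

$$\sigma_w(b^*)=\sigma:=\tfrac14(1-n^{-2})\ge\tfrac3{16}.$$

Case (a) of Theorem 4.5 applies. Its equality constraints force the two class weights to be equal and the LF weights to be orthogonal to $M_2,\dots,M_n$. Its inequality constraints then force the LF weights to be $\lambda v$ with $\lambda\ge1$. Thus $v^{\circ\top}\Sigma v^\circ\ge N^2\sigma\nu_n^2$. Since $\mathrm{tv}(g^*,g)\ge\mu$, for all large $t$,

$$E_{\rm tv}(t,0)\ge\frac{\nu_W^2}{8}\,\frac{\log t}{t}.$$

### F.4 The Term $\delta$

Let $\delta>0$. Take the single pair $(\mathbf 1,1-\tau)$ with $0<\tau<1$, so that $N=2$ and $g^*=\eta$. Give every LF mode $1$. Then $h_w^2=h^2:=2-2\sqrt{1-\tau}$ for $w\ge1$, and $h^2\sim\tau$ as $\tau\to0$.

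Set every concentration to $s=2\delta/(Wh^2)$. Then $\sum_ws_wh_w^2=N\delta$, and $s\ge tN$ for small $\tau$. By (2), $\theta_w=s/(2\gamma_w)\ge s/2$. So the log-odds in favor of the common vote are at least $\delta/h^2$, and

$$\frac{d(g^*,g)}N\ge\frac{\tau\delta}{h^2}+\tau\log\tau+(1-\tau)\log(1-\tau).$$

Letting $\tau\to0$ gives $E_{KL}(t,\delta)\ge\delta$.

### F.5 The Term $\log^2t/t$

Let $n=W-1$, and again put $\sigma=\frac14(1-n^{-2})$. Build the instance in three steps.

1. Take $J$ copies of each of the pairs $(M_1,1)$ and $(M_k,\frac12)$, $2\le k\le n$.
2. Add LF $n+1$, which copies LF $1$ on all these points.
3. Add one extra pair with $p=\frac12$, on which only LF $1$ votes.

Thus $N=2nJ+2$. As $t\to\infty$, choose $J$ so that

$$N\sim\frac{2t}{\sigma\nu_n\log t}.$$

Use centered priors of concentration $tN$. Giving weight $0$ to LF $1$, weight $Lv_1$ to LF $n+1$, and weight $Lv_w$ to the other LFs, with $L\to\infty$, shows that $g^*=\eta$. Below, implied constants depend only on $W$.

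Theorem 4.2 gives $\mathrm{tv}(\eta,g)=O(N\log t/t)$. Since $N\to\infty$, every LF has $N_w/N\to1$ and $\sigma_w(\gamma)\to\sigma$. Hence $\Lambda_{ww}=(\sigma+o(1))N/t$. By (3) and (4),

$$\Lambda_{ww}\theta_w=(B(\eta-g))_w=O(N\log t/t),\tag{15}$$

so $\theta_w=O(\log t)$.

Let $\ell_k$ be the log-odds of $g$ on the points built from the vote vector $M_k$. Then

$$\ell=M\,(\theta_1+\theta_{n+1},\ \theta_2,\dots,\theta_n)^\top .$$

Each of these $n$ types makes up a constant fraction of the data, so its predicted probability is within $O(\log t/t)$ of the true one. Therefore $\ell_1\ge(1-o(1))\log t$, and $\ell_k\to0$ for $k\ge2$. Applying $M^{-1}$ gives

$$|\theta_1+\theta_{n+1}|\ge(\nu_n-o(1))\log t .$$

Rows $1$ and $n+1$ of $B$ differ only on the extra pair. Each of its two points contributes at most $\frac12$ in absolute value to $(B(\eta-g))_1$. So (15) gives $|\Lambda_{11}\theta_1-\Lambda_{n+1,n+1}\theta_{n+1}|\le1$, and hence

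$$|\theta_1-\theta_{n+1}|\le\frac t{\sigma N}+o(\log t)=\Big(\frac{\nu_n}2+o(1)\Big)\log t .$$

The last two displays imply $|\theta_1|\ge(\nu_n/4-o(1))\log t$. The extra pair contributes $2\log\cosh(\theta_1/2)\ge|\theta_1|-2\log2$ to $d(g^*,g)$. Dividing by $N$, we get for all large $t$

$$E_{KL}(t,0)\ge\Big(\frac{\sigma\nu_n^2}8-o(1)\Big)\frac{\log^2t}{t}\ge\frac{\nu_{W-1}^2}{64}\,\frac{\log^2t}{t}.$$

### F.6 Combining the Bounds

We have $E_{\rm tv}(t,\epsilon)\ge E_{\rm tv}(t,0)$ and $E_{KL}(t,\delta)\ge E_{KL}(t,0)$. Average the bounds of F.2 and F.3, and likewise those of F.4 and F.5. This proves the lower bounds of Theorem 4.6 with

$$\underline\kappa_W=\tfrac1{12}\min(\nu_{W-1},\nu_W)=W^{(1/2+o(1))W}.\qquad∎$$
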